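# THE PRICE OF LONG PREFERENCE CYCLES: MINIMAX LABEL COST OF A FIRST REPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference cycle shows that no ranking fits a set of systems. When each preference must clear a margin, the only cycles may be long. Existing guarantees for anytime-valid cycle discovery charge every sampled pair a factor $\log(n/\alpha)$, for $n$ systems and error level $\alpha$. We determine how much of this factor a first report needs, for independent Bernoulli comparisons, a threshold in $[1/2,3/4]$ and $\alpha\le1/4$. Suppose some cycle is no longer and no weaker than a profile of gaps $0<d_1\le\dots\le d_\ell\le1/8$. Up to absolute constants, the minimax expected number of labels is

$$n^2\max_{j\le\ell}\frac{\log(1+j)}{d_j^2}+\log(1/\alpha)\sum_{j\le\ell}\frac1{d_j^2}.$$

The factor $\log n$ is therefore removable for triangles and unavoidable for cycles of polynomial length, even when any cycle may be reported. The lower bound hides cycles in a directed version of a random tree. It also shows that deciding directed acyclicity takes $\Theta(n^2\log n)$ queries at a fixed noise rate. One policy, given neither the length nor the gaps, attains the minimax rate whenever $\log\log(3/d_1)\le n$.

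## 1 INTRODUCTION

Pairwise judgments among saved model versions can contain cycles, and an evaluator would like to exhibit one with few labels. If every pair has a winner, it suffices to search triangles, because a tournament with a cycle has a cyclic triangle. A reporting margin removes this shortcut. Pairs inside the margin have no winner, so a long cycle need not contain a shorter one.

Anonymous (2027) give an anytime-valid procedure for discovering cycles above a margin. Their main experiments search triangles, and they propose longer cycles as an extension. When every direction is at distance at least $d$ from the threshold, their guarantees have worst-case order $n^2d^{-2}\{\log(n/\alpha)+\log\log(\mathrm e/d)\}$. Their lower bound for one prescribed cycle of length $\ell$ and gap $d$ has order $\ell d^{-2}\log(1/\alpha)$. The factor $\log n$ in the upper bound comes from dividing the error among all pairs. Is it a cost of that calibration, or of discovery itself?

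The answer depends on the length of the cycle. For cycles of length at most $\ell$ and gap at least $d$, in the parameter range of the abstract, we show that the minimax cost of a first report has order

$$d^{-2}\{n^2\log\ell+\ell\log(1/\alpha)\}. \tag{1}$$

The error level is paid only on the reported cycle. The search pays for a different risk: overlooking a single direction loses the whole cycle, and a long cycle offers many chances to do so. We construct environments where the overlooked direction could be at any of order $n^2$ pairs, so adaptivity cannot recover it cheaply. A matching policy extends (1) to unequal gaps, with no assumption on pairs outside the cycle.

Section 2 reviews earlier work, and Section 3 fixes the task. Sections 4–5 give the lower bound and the policy. Section 6 combines them and locates the margin at which the logarithm appears. Complete proofs are in Appendices A–D.

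## 2 RELATED WORK

**Cycle discovery and transitivity testing.** Haddenhorst et al. (2021) test transitivity when every pair is separated from one half, so that triangles are sufficient witnesses. Anonymous (2027) add a margin and continued reporting, and bound the first-report cost of a fixed candidate order. The term in $\log(1/\alpha)$ of our lower bound is their change-of-measure argument, which follows Kaufmann et al. (2016). Our confirmation step uses their intersection-union observation (their Proposition E.5).

**Computing with noisy queries.** Feige et al. (1994) showed that some functions incur a logarithmic overhead under noise and others do not. At a known, fixed flip probability, Kenyon & King (1994) evaluate a width-$\ell$ DNF on $R$ bits with error $\delta$ using $O(R\log(\ell/\delta))$ queries. This gives the upper bound $n^2\log\ell$ for cycles in that model. In sparse recovery, sequential sampling similarly replaces the logarithm of the dimension by that of the sparsity (Malloy & Nowak, 2014). Our policy also handles unequal, unknown gaps and pairs arbitrarily close to the threshold.

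**Logarithmic lower bounds.** The closest results are due to Gu et al. (2025; 2026). The first paper uses random spanning trees to prove that undirected connectivity needs $\Omega(n^2\log n)$ noisy queries. Those instances do not transfer directly to acyclicity, since replacing an edge by two opposite arcs already creates a cycle. The second paper gives a general bound in terms of degrees in the sensitivity graph, with a constant that depends on the noise rate. Directed cycles are not among its applications or the earlier bounds it lists. Our Lemma 4.1 is a version of that general bound with explicit dependence on the gap. Its proof combines the split between lightly and heavily queried bits of Feige et al. (1994) with the standard second-moment bound for mixtures. At a fixed flip probability, the theorem of Gu et al. (2026) could replace it.

We contribute a hard family of directed cycles at each length scale and a policy that matches it for each gap profile. The family uses the classical encoding of non-backtracking walks by a digraph (Hashimoto, 1989).

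## 3 THE FIRST-REPORT TASK

There are $n\ge3$ systems and $R=\binom n2$ pairs. An *environment* assigns each direction $a=(u\to v)$ a win probability $\mu_a\in(0,1)$, with opposite directions summing to one. Fix a threshold $\theta=1/2+\varepsilon$. The *gap* of $a$ is $d_a=\mu_a-\theta$. A direction is *positive* if $d_a>0$, and a directed simple cycle is positive if all its directions are.

**Assumption 3.1.** Each query of a pair returns one independent Bernoulli label with that pair's win probability. The margin satisfies $0\le\varepsilon\le1/4$, and the error level satisfies $0<\alpha\le1/4$.

This assumption is in force throughout. A procedure chooses pairs adaptively and may report any cycle. It is *valid* if, in every environment, the probability that it ever reports a non-positive cycle is at most $\alpha$. Let $T$ count all labels up to the first report, including any initial sample, with $T=\infty$ if there is no report.

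A *profile* is a vector $\mathbf d=(d_1,\dots,d_\ell)$ with $3\le\ell\le n$ and $0<d_1\le\dots\le d_\ell\le1/8$. Let $\mathcal P(\mathbf d)$ contain the environments with a cycle that is *no longer and no weaker* than $\mathbf d$. This means that its length is some $\ell'\le\ell$ and its $j$th smallest gap is at least $d_j$ for every $j\le\ell'$. Other pairs are unrestricted. Define

$$\Phi(\mathbf d)=\max_{j\le\ell}d_j^{-2}\log(1+j),\qquad W(\mathbf d)=\sum_{j\le\ell}d_j^{-2}.$$

For a positive cycle $C$, define $\Phi(C)$ and $W(C)$ from its sorted gaps, and let $d_{\min}(C)$ be its smallest gap. The minimax cost of a class $\mathcal P$ is

$$T^*(\mathcal P)=\inf_{\text{valid procedures}}\ \sup_{\mu\in\mathcal P}\mathbb E_\mu T.$$

Logarithms are natural. The constant $c>0$, which may change between uses, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

## 4 HIDING A LONG CYCLE

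A single long cycle among neutral pairs is not enough to force the logarithm. If one direction is overlooked, the endpoints of the remaining path reveal it. We need environments where many directions could be overlooked and each has many possible locations.

### 4.1 EXCHANGE FAMILIES

Let $I$ be a finite set, and fix distinct $q_0,q_1\in(0,1)$. A subset $S\subseteq I$ specifies independent i.i.d. streams, which are Bernoulli($q_1$) for $i\in S$ and Bernoulli($q_0$) otherwise. Write $\mathbb P_S$ for this law and $D+e$ for $D\cup\{e\}$.

An *$(A,L)$-exchange family* is a nonempty set $\Gamma$ of pairs $(D,e)$, with $D\subseteq I$ and $e\in I\setminus D$, such that

$$|\Gamma|\ge A\,|\{D:(D,e)\in\Gamma\}|,\qquad |\Gamma|\ge L\,|\{D+e:(D,e)\in\Gamma\}|.$$

On average, a smaller set has at least $A$ completions and a larger set has at least $L$ removable elements.

**Lemma 4.1 (Cost of an exchange family).** *Let $\Gamma$ be an $(A,L)$-exchange family and put $\chi=(q_1-q_0)^2/\{q_1(1-q_1)\}$. Suppose an adaptive randomized algorithm reads at most*

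$$B=\frac{A\log(1+L/16)}{8\chi} \tag{2}$$

*symbols and then accepts or rejects. Then some $(D,e)\in\Gamma$ has $\mathbb P_{D+e}(\mathrm{accept})\le\mathbb P_D(\mathrm{accept})+1/4$.*

*Proof sketch.* Split stream $e$ after about $\chi^{-1}\log L$ symbols. The early part is hidden among the $L$ removable elements. The late part is rarely read, because $e$ is hidden among the $A$ completions. Appendix A makes both comparisons. □

### 4.2 TREES WITH PORTS

Fix integers $H\ge2$ and $N\ge16H^2$, and put $k=\lfloor N/(8H)\rfloor$. Take $N$ labelled nodes with three labelled *ports* each, and one *hub* node with $k$ labelled ports. A *link* is an unordered pair of ports at different nodes, and $I$ is the set of links. A *port tree* is a set of pairwise disjoint links forming a spanning tree on the $N+1$ nodes.

Let $\Gamma$ contain the pairs $(D,e)$ such that:

- $D$ is a port tree, and $e$ links two ports unused by $D$;
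- the unique cycle of $D+e$ passes through the hub and has between $H+1$ and $2H+1$ links.

**Lemma 4.2 (Many completions at a chosen length).** *The set $\Gamma$ is an $(N^2/2^{13},H)$-exchange family.*

The hub size sets the typical depth of a port, and hence the typical cycle length. The number of completions remains quadratic for every admissible $H$.

To obtain preferences, create an entry system $x^-$ and an exit system $x^+$ for each port $x$. Given $0<d\le1/8$ and $S\subseteq I$, define an environment by

$$\mu_{x^-\to y^+}=\theta+d\qquad\text{for distinct ports }x,y\text{ of one node},$$

$$\mu_{x^+\to y^-}=\mu_{y^+\to x^-}=\begin{cases}\theta+d,&\{x,y\}\in S,\\ \theta-\min(d,\varepsilon),&\{x,y\}\in I\setminus S.\end{cases} \tag{3}$$

All remaining pairs have probability one half. A positive walk can cross a link of $S$ in either direction, but cannot immediately cross back. A port tree therefore has no positive cycle, while each completion has one.

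**Theorem 4.3 (Long cycles force a logarithm).** *Let $512\le\ell\le n$ and $0<d\le1/8$. For every valid procedure there is an environment with a positive cycle of length at most $\ell$, in which every positive direction has gap $d$ and*

$$\mathbb P\{T>c\,n^2d^{-2}\log\ell\}\ge1/2.$$

*If $\varepsilon\ge d$, every direction in this environment is at distance at least $d$ from $\theta$.*

The bound holds already at $\alpha=1/4$, so no confidence boundary or error allocation avoids it. Appendix B proves the lemma and the theorem.

## 5 TARGETING LIGHT CYCLES

After order $M$ labels, a direction of gap $d_a$ is overlooked with probability exponentially small in $Md_a^2$. These probabilities have a small sum along $C$ once $M$ is a large multiple of $\Phi(C)$. At that sample size, many other directions can falsely appear positive. The policy must remove them without spending too much on true directions that share a cycle with them.

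We use the estimated chance of being overlooked as a weight. A cycle of small total weight has few weakly supported directions, and only those need early rechecking.

**Algorithm 1: One attempt with effort $M\ge1$ and confidence exponent $\lambda\ge1$**

1. **Survey.** Draw $\lceil256M\rceil$ labels on every pair, giving means $\widehat\mu_a$. Assign grades $g_a=\lfloor M(\widehat\mu_a-\theta)_+^2\rfloor$. Call $a$ *admitted* if $g_a\ge1$, and then put
$$\Delta_a=\sqrt{g_a/M},\qquad w_a=\mathrm e^{-g_a}+\frac{\lambda}{Rg_a}.$$
A cycle of admitted, undeleted directions is *light* if its total weight is at most one.

2. **Define levels.** For admitted $a$ and each integer $r\ge1$, define an estimate and a tolerance.
   - If $r\le g_a$, set $\widehat\mu_{a,r}=\widehat\mu_a$ and $t_{a,r}=\Delta_a/8$.
   - If $r>g_a$, let $\widehat\mu_{a,r}$ be the mean of $\lceil256Mr4^r\rceil$ fresh labels, drawn when first needed and stored. Set $t_{a,r}=2^{-r}/(8\sqrt M)$.

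   Direction $a$ *fails at level* $r\ge2$ if $|\widehat\mu_{a,r}-\widehat\mu_{a,r-1}|>t_{a,r}+t_{a,r-1}$.

3. **Screen.** Choose a light cycle $C$, or end the attempt if none exists. Examine its directions at levels $r=2,\dots,r_*$ in order, where $r_*=1+\lceil(\log R)/8\rceil$. At the first level with a failure, delete one failing direction and restart this step. If no level has a failure, continue to Step 4.

4. **Confirm.** For each $a\in C$, draw $\lceil256M(1+\lambda/g_a)\rceil$ fresh labels. Report $C$ if each new mean exceeds $\theta+\Delta_a/2$. End the attempt.

The full policy starts from an effort $M_1\ge1$. It runs independent attempts with $M_i=2^{i-1}M_1$ and $\lambda_i=\log(2i^2/\alpha)$, for $i=1,2,\dots$, until one reports. An attempt needs at most $R+1$ minimum-weight cycle computations, so candidates are never enumerated.

**Theorem 5.1 (Cost of light-cycle targeting).** *The policy is valid for every $M_1\ge1$.*

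*(a) With $M_1=1$, in every environment and for every positive cycle $C$,*

$$\mathbb ET=O\Big(R\,\Phi(C)+W(C)\Big\{\log\frac1\alpha+\log\log\frac3{d_{\min}(C)}\Big\}\Big). \tag{4}$$

*(b) Given a profile $\mathbf d$, take $M_1=\max\{16\Phi(\mathbf d),\,8\lambda_1W(\mathbf d)/R\}$. Then $\mathbb ET=O(R\,\Phi(\mathbf d)+W(\mathbf d)\log(1/\alpha))$ throughout $\mathcal P(\mathbf d)$.*

*Proof sketch.* A light cycle has at most $\mathrm e^r$ directions that need labels at level $r$. The expected number of cycles reaching that level is $O(R\mathrm e^{-8r})$. Screening thus costs only a constant multiple of the survey. Appendix C shows that a sufficiently strong cycle survives it with high probability. □

An iterated logarithm, as in (4), is the classical price of an unknown gap (Farrell, 1964). Here it is charged only on one cycle.

## 6 MINIMAX COST AND THE EFFECT OF THE MARGIN

### 6.1 THE COST OF A PROFILE

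**Theorem 6.1 (Minimax first-report cost).** *For every $n\ge3$ and every profile $\mathbf d$,*

$$T^*(\mathcal P(\mathbf d))\asymp n^2\,\Phi(\mathbf d)+W(\mathbf d)\log(1/\alpha).$$

*The policy with $M_1=1$ attains this order simultaneously for all profiles with $\log\log(3/d_1)\le n$.*

Equal gaps give (1). For unequal gaps, the search cost depends on how many directions are weak. For example, a profile $d_j=d\sqrt{\log(1+j)}$ has search term $n^2d^{-2}$ at every length. This is the same order as for a triangle of gap $d$.

### 6.2 SEPARATED ENVIRONMENTS AND NOISY ACYCLICITY

Let $\mathcal S(d)$ contain the environments that have a positive cycle of any length and satisfy $|\mu_a-\theta|\ge d$ for every direction.

**Corollary 6.2 (A transition at margin equal to gap).** *For $0<d\le1/8$,*

$$T^*(\mathcal S(d))\asymp\begin{cases}d^{-2}\{n^2+\log(1/\alpha)\},&\varepsilon<d,\\ d^{-2}\{n^2\log n+n\log(1/\alpha)\},&\varepsilon\ge d.\end{cases}$$

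For fixed $d$ and $\alpha$, the worst-case order $n^2\log n$ of Anonymous (2027) is thus optimal for a first report exactly when $\varepsilon\ge d$. This is also the condition under which a separated pair can have no winner.

The construction applies equally when a query returns one adjacency bit of a digraph, flipped independently with probability $\rho$.

**Corollary 6.3 (Noisy directed cycles).** *Fix $\rho\in(0,1/2)$. For $3\le\ell\le n$, deciding with error at most $1/3$ whether an $n$-vertex digraph has a directed cycle of length at most $\ell$ takes $\Theta_\rho(n^2\log\ell)$ expected queries in the worst case. In particular, acyclicity takes $\Theta_\rho(n^2\log n)$.*

Appendix D proves these three results.

## 7 DISCUSSION

A first report has two costs. Confirmation depends on the error level and on the sum of inverse squared gaps. Search depends on the chance of overlooking a direction, which $\Phi$ measures. In the worst case, extending discovery from triangles to length $\ell$ multiplies the search cost by order $\log\ell$.

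These conclusions are minimax. With a favorable candidate order, the prefix bound of Anonymous (2027) can be far below $n^2$, and their shared registry also supports later reports, which we do not study. Our constants are large, and we make no empirical claim for Algorithm 1. The leading constant of the $n^2\log\ell$ term remains open.

## A THE EXCHANGE BOUND

*Proof of Lemma 4.1.* Draw $(D,e)$ uniformly from $\Gamma$ and put $G=D+e$. Let $\deg D$ count the members of $\Gamma$ with smaller set $D$, and let $\deg G$ count those with larger set $G$. Given $D$, the index $e$ is uniform on $\deg D$ values. Given $G$, it is uniform on $\deg G$ values. Each set occurs with probability equal to its degree divided by $|\Gamma|$, so

$$\mathbb E\frac1{\deg D}\le\frac1A,\qquad\mathbb E\frac1{\deg G}\le\frac1L. \tag{5}$$

Put $m=\lfloor\chi^{-1}\log(1+L/16)\rfloor$ and consider three experiments. In $Q_0$ the streams have law $\mathbb P_D$. In $Q_2$ they have law $\mathbb P_G$. Experiment $Q_1$ agrees with $Q_2$, except that the first $m$ symbols of stream $e$ are Bernoulli($q_0$).

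*Comparing $Q_0$ and $Q_1$.* Couple the experiments with the same internal randomness and the same symbols, except after position $m$ of stream $e$. The runs agree unless the $Q_0$ run reads more than $m$ symbols of that stream. It does so on at most $B/(m+1)$ streams, and given $D$ it is independent of $e$. By (5) and (2), the acceptance probabilities differ by at most

$$\frac{B}{(m+1)A}\le\frac18.$$

*Comparing $Q_1$ and $Q_2$.* Condition on $G$. For each possible $e$, let $\Lambda_e$ be the likelihood ratio of $q_0$ to $q_1$ on the first $m$ symbols of stream $e$. Under $\mathbb P_G$ these ratios are independent, with mean one and variance $(1+\chi)^m-1\le L/16$. Their average is the density of the streams under $Q_1$ relative to $Q_2$. By Cauchy–Schwarz, the conditional total variation distance is at most

$$\frac12\sqrt{\frac{L}{16\deg G}}.$$

Jensen's inequality and (5) bound its expectation by $1/8$.

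Thus $\mathbb P_{D+e}(\mathrm{accept})-\mathbb P_D(\mathrm{accept})$ has average at most $1/4$ over $\Gamma$. □

**Application to reports.** Suppose each index of $I$ controls its own set of pairs, which have probability $q_1$ or $q_0$ in a specified orientation, and all other pairs have fixed probabilities. A discovery procedure can then be simulated from the streams. A query of a controlled pair reads the next symbol of its index, and other queries use internal randomness. Accept if a report occurs within $B$ labels.

If no smaller set $D$ yields a positive cycle, validity gives $\mathbb P_D(\mathrm{accept})\le1/4$. Hence some $(D,e)\in\Gamma$ satisfies

$$\mathbb P_{D+e}\{T>B\}\ge1/2. \tag{6}$$

For $q_1\in[1/2,7/8]$ we use the bound $\chi\le10(q_1-q_0)^2$.

## B COUNTING PORT TREES

*Proof of Lemma 4.2.* If $(D,e)\in\Gamma$ and $e'$ is any link on the cycle of $G=D+e$, then $(G\setminus\{e'\},e')\in\Gamma$. Each larger set therefore has degree at least $H+1$. It remains to count completions.

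Root a port tree at the hub. At every other node, one port leads to the parent. Call the other two ports left and right, in label order. The result is an ordered forest of $k$ full binary plane trees with $N$ internal vertices in total. Its leaves are the unused ports, and a tree may consist of a single leaf. Each such forest comes from exactly $3^NN!$ port trees, by choosing the node labels and parent ports. The Catalan convolution formula gives the number of forests:

$$f(N,k)=\frac{k\,(2N+k-1)!}{N!\,(N+k)!}.$$

Fix $h\in[H,2H]$. Mark two leaves in different trees whose depths sum to $h$. Linking them creates a cycle through the hub with $h+1$ links. There are $\binom k2$ choices of the two trees, $h+1$ choices of the depths, and $2^h$ choices of the turns along the two paths. What remains is an ordered list of the $k-2$ other trees and the $h$ subtrees hanging from the paths. The number of marked forests is therefore

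$$\binom k2(h+1)\,2^hf(N-h,k+h-2).$$

Cancelling factorials gives

$$\frac{2^hf(N-h,k+h-2)}{f(N,k)}=\frac{k+h-2}{k}\cdot\frac{(N+k)(N+k-1)}{(2N+k-1)(2N+k-2)}\cdot\prod_{i=0}^{h-1}\Big(1-\frac{k+i-3}{2N+k-3-i}\Big).$$

The first factor is at least one, and the second is at least $1/4$. Since $k\ge4$ and $h\le N$, each term of the product is at least $1-(k+h)/N$. Moreover,

$$h(k+h)\le2Hk+4H^2\le N/2,$$

so the product is at least $1/2$. The whole ratio is at least $1/8$.

Summing over $h$ and using $k\ge N/(16H)$, the average number of completions of a port tree is at least

$$\frac18\binom k2\sum_{h=H}^{2H}(h+1)\ge\frac{k^2H^2}{32}\ge\frac{N^2}{2^{13}}.\qquad\square$$

*Proof of Theorem 4.3.* Take

$$N=\lfloor n/8\rfloor,\qquad H=\big\lfloor\min\{\ell/6,\sqrt N/4\}\big\rfloor.$$

Since $n\ge\ell\ge512$, we have $H\ge2$, $N\ge16H^2$ and $H\ge\sqrt\ell/32$. The construction uses $2(3N+k)\le n$ systems. Any additional system has probability one half against every opponent.

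The pairs specified in the construction are distinct. An absent link has probability in $[1/2,\theta]$, so neither orientation is positive. The positive directions are exactly the within-node directions and the two directions of each link in $S$. If $\varepsilon\ge d$, all other directions have probability at most $\theta-d$.

A positive cycle alternates between link directions and within-node directions. It projects to a closed walk on the nodes that always leaves by a different port from the one it entered. Such a walk never immediately retraces a link, and a tree has no closed walk of this kind. Hence no port tree yields a positive cycle.

Conversely, let $(D,e)\in\Gamma$. The links on the cycle of $D+e$ are pairwise disjoint. Traversing them gives a positive simple cycle of length at most $2(2H+1)\le6H\le\ell$.

Apply (6) with $A=N^2/2^{13}$ and $L=H$. Here $q_1-q_0\le2d$, so $\chi\le40d^2$, and (2) gives $B\ge c\,n^2d^{-2}\log\ell$. □

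## C ANALYSIS OF THE POLICY

**Lemma C.1 (One attempt).** *In every environment, an attempt reports a non-positive cycle with probability at most $\mathrm e^{-\lambda}$ and uses $O(RM)$ expected labels. It reports with probability at least $3/4$ if some positive cycle $C^*$ satisfies*

$$M\ge16\,\Phi(C^*),\qquad RM\ge8\lambda W(C^*). \tag{7}$$

*Proof.* For the analysis, generate an independent block of labels in advance for each pair and level. Since $\theta\ge1/2$, each pair has at most one admitted direction. Every restart deletes a direction, so screening terminates.

*False reports.* Condition on everything before confirmation. If the selected cycle is not positive, fix one of its directions with $\mu_a\le\theta$. By Hoeffding's inequality, its fresh mean exceeds $\theta+\Delta_a/2$ with probability at most $\exp\{-128(g_a+\lambda)\}\le\mathrm e^{-\lambda}$.

*Inaccurate estimates.* Call an admitted direction *inaccurate at level $r$* if $|\widehat\mu_{a,r}-\mu_a|>t_{a,r}$. If $r\le g_a$, this requires the pair's survey mean to deviate by more than $\sqrt{r/M}/8$. If $r>g_a$, it requires the level-$r$ block mean to deviate by more than $2^{-r}/(8\sqrt M)$. Hoeffding's inequality bounds the probability of each event by $2\mathrm e^{-8r}$. Therefore

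$$\mathbb E\,\#\{\text{directions inaccurate at level }r\}\le4R\mathrm e^{-8r}. \tag{8}$$

By the triangle inequality, a direction that fails at level $r$ is inaccurate at level $r$ or $r-1$.

*Cost.* Let $Z_r$ count the cycles examined at level $r\le r_*$. Each of them, except possibly one that passes all levels, causes a distinct direction to be deleted at a level of at least $r$. By (8),

$$\mathbb EZ_r\le1+4R\sum_{s\ge r-1}\mathrm e^{-8s}=O(R\mathrm e^{-8r}),$$

where the last step uses $R\mathrm e^{-8r_*}\ge\mathrm e^{-16}$. Only directions with $g_a<r$ need labels at level $r$. Each has weight above $\mathrm e^{-r}$, so a light cycle has at most $\mathrm e^r$ of them. The expected screening cost is

$$O\Big(\sum_{r\ge2}R\mathrm e^{-8r}\cdot\mathrm e^r\cdot Mr4^r\Big)=O(RM).$$

The survey costs $O(RM)$. So does confirmation, because $|C|\le R$ and lightness gives $\sum_{a\in C}\lambda/g_a\le R$.

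*Survival of $C^*$.* Assume (7) and put $y_a=Md_a^2$ for $a\in C^*$. The $j$th smallest $y_a$ is at least $16\log(1+j)$. The event that $|\widehat\mu_a-\mu_a|\le d_a/16$ for all $a\in C^*$ thus fails with probability at most

$$2\sum_{a\in C^*}\mathrm e^{-2y_a}\le2\sum_{j\ge1}(1+j)^{-32}<0.01.$$

On this event, $g_a\ge(15/16)^2y_a-1\ge y_a/4>1$ for every $a\in C^*$. These directions are admitted, and

$$\sum_{a\in C^*}w_a\le\sum_{j\ge1}(1+j)^{-4}+\frac{4\lambda W(C^*)}{RM}\le0.1+0.5.$$

Hence $C^*$ is light. Also $\Delta_a/8\ge d_a/16$, so no $a\in C^*$ is inaccurate at a level $r\le g_a$. Given such a survey, the probability of an inaccuracy on $C^*$ at a later level is at most

$$\sum_{a\in C^*}\sum_{r>g_a}2\mathrm e^{-8r}\le0.01\sum_{a\in C^*}\mathrm e^{-g_a}\le0.01.$$

With probability at least $0.98$, therefore, $C^*$ remains light throughout screening, and some cycle $C$ reaches confirmation.

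*Success of confirmation.* By (8), with probability at least $1-4\mathrm e^{-8}$ no direction is inaccurate at level $r_*$. Work on this event and take $a\in C$. If $g_a\ge r_*$, then $|\widehat\mu_a-\mu_a|\le\Delta_a/8$. Otherwise, adding the inequalities passed at levels $g_a+1,\dots,r_*$ gives

$$|\widehat\mu_a-\mu_a|\le\frac{\Delta_a}8+2\sum_{r=g_a+1}^{r_*}\frac{2^{-r}}{8\sqrt M}\le\frac{\Delta_a}8+\frac1{8\sqrt M}\le\frac{\Delta_a}4.$$

Since $\widehat\mu_a\ge\theta+\Delta_a$, both cases give $\mu_a\ge\theta+3\Delta_a/4$. By Hoeffding's inequality and lightness, confirmation fails with conditional probability at most

$$\sum_{a\in C}\mathrm e^{-32(g_a+\lambda)}\le\mathrm e^{-32}.$$

The total failure probability is at most $0.02+4\mathrm e^{-8}+\mathrm e^{-32}<1/4$. □

*Proof of Theorem 5.1.* Validity follows from $\sum_i\mathrm e^{-\lambda_i}=\alpha\pi^2/12<\alpha$.

Fix a positive cycle $C$, and let $i_*$ be the first attempt at which it satisfies (7). Since $\lambda_{i+1}\le2\lambda_i$, it satisfies (7) at every later attempt. Attempt $i\ge i_*$ is therefore reached with probability at most $4^{-(i-i_*)}$. The attempts are independent, so

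$$\mathbb ET=O\Big(R\sum_{i<i_*}M_i+R\sum_{i\ge i_*}4^{-(i-i_*)}M_i\Big)=O(RM_{i_*}).$$

In (b), the promised cycle has $\Phi(C)\le\Phi(\mathbf d)$ and $W(C)\le W(\mathbf d)$. Hence $i_*=1$, which proves (b).

In (a), gaps are below $1/2$, so $\Phi(C)>1$ and $i_*>1$. Put $M=M_{i_*}/2$ and $x=W(C)/R\le d_{\min}(C)^{-2}$. Attempt $i_*-1$ violates (7), and its exponent is $\log(2/\alpha)+2\log(1+\log_2M)$. Thus at least one of the following holds:

$$M<16\Phi(C),\qquad M<16x\log(2/\alpha),\qquad M<32x\log(1+\log_2M).$$

In the last case, $\log(1+\log_2M)\le\sqrt M$ gives $M<(32x)^2$. Substituting this inside the logarithm gives $M=O(x\log\log(3/d_{\min}(C)))$. Each case yields (4). □

## D PROOFS OF THE MINIMAX RESULTS

The next lemma specializes Theorem J.1 of Anonymous (2027). Write $\mathrm{kl}$ for Bernoulli relative entropy.

**Lemma D.1 (Confirmation cost).** *If an environment has exactly one positive cycle $C$, every valid procedure has $\mathbb ET\ge W(C)\log(1/\alpha)/18$.*

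*Proof.* Assume $\mathbb ET<\infty$. Fix $a\in C$, and let $N_a$ count the labels on its pair up to time $T$. Let $\mathbb P'$ be the law after lowering $\mu_a$ to $\theta$. Let $E_t$ be the event that $T\le t$ and the first report is $C$. Lemma 1 of Kaufmann et al. (2016), applied at time $\min(T,t)$, gives

$$\mathbb EN_a\cdot\mathrm{kl}(\theta+d_a,\theta)\ge\mathrm{kl}\big(\mathbb P(E_t),\mathbb P'(E_t)\big).$$

Validity implies $\lim_t\mathbb P(E_t)\ge1-\alpha$ and $\mathbb P'(E_t)\le\alpha$. The left side is therefore at least $\mathrm{kl}(1-\alpha,\alpha)\ge\frac13\log(1/\alpha)$. Finally, $\mathrm{kl}(\theta+d_a,\theta)\le d_a^2/\{\theta(1-\theta)\}\le6d_a^2$. Sum over $a\in C$. □

*Proof of Theorem 6.1.* Theorem 5.1(b) gives the upper bound. If $\log\log(3/d_1)\le n$, the iterated-logarithm term of (4) for the promised cycle is at most $nW(\mathbf d)\le n^2d_1^{-2}=O(n^2\Phi(\mathbf d))$. This proves the claim for $M_1=1$.

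The lower bound uses three families in $\mathcal P(\mathbf d)$.

*One cycle.* Take a cycle with gaps $\mathbf d$ and give all other pairs probability one half. Lemma D.1 gives $T^*\ge c\,W(\mathbf d)\log(1/\alpha)$.

*Long cycles.* For $512\le j\le\ell$, apply Theorem 4.3 with length $j$ and gap $d_j$. Its cycle has at most $j$ directions, each of gap $d_j$, so the environment lies in $\mathcal P(\mathbf d)$. Hence $T^*\ge c\,n^2d_j^{-2}\log(1+j)$.

*Triangles.* Fix a system $v$ and split the others into nearly equal sets $X$ and $Y$. Give all directions $x\to v$ and $v\to y$ gap $1/8$, for $x\in X$ and $y\in Y$. Let $I$ contain the directions $y\to x$, with $q_0=\theta$ and $q_1=\theta+d_1$. Other pairs have probability one half.

The empty set yields no positive cycle, and each singleton yields a triangle with gaps $(d_1,1/8,1/8)$. The pairs $(\varnothing,e)$ form an $(|X||Y|,1)$-exchange family, so (6) gives $T^*\ge c\,n^2d_1^{-2}$. Up to a constant, this dominates $n^2d_j^{-2}\log(1+j)$ for every $j<512$.

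Taking the largest of these bounds proves the theorem. □

*Proof of Corollary 6.2.* Suppose $\varepsilon\ge d$. The upper bound is Theorem 6.1 with $n$ equal gaps. A Hamilton cycle of gap $d$, with all other pairs at one half, belongs to $\mathcal S(d)$. Lemma D.1 then gives the term $nd^{-2}\log(1/\alpha)$. For $n<512$ this term dominates the other up to a constant. For $n\ge512$, Theorem 4.3 with $\ell=n$ gives the other term.

Suppose $\varepsilon<d$. Every pair has a direction with probability at least $1/2>\theta-d$. Separation forces this probability to be at least $\theta+d$. The positive directions thus form a tournament, which has a cycle and hence a cyclic triangle. Theorem 6.1 with profile $(d,d,d)$ gives the upper bound.

For the lower bound, start from the transitive tournament with all positive gaps equal to $d$. Reversing any one of its $\binom{n-1}2$ nonconsecutive pairs gives an environment in $\mathcal S(d)$. These reversals form a $(\binom{n-1}2,1)$-exchange family with $q_1=\theta+d$ and $q_1-q_0=2(\varepsilon+d)\le4d$. So (6) gives $c\,n^2d^{-2}$. Reversing the pair formed by the first and third systems leaves exactly one positive cycle, and Lemma D.1 gives $c\,d^{-2}\log(1/\alpha)$. □

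*Proof of Corollary 6.3.* The property is a DNF of width at most $\ell$, so the upper bound is the theorem of Kenyon & King (1994) stated in Section 2.

For the lower bound, take the digraphs of positive directions from the port-tree family when $\ell\ge512$, and from the triangle family otherwise. Smaller sets give acyclic digraphs, and larger sets give a cycle of length at most $\ell$. Noisy queries are simulated from streams with $q_0=\rho$ and $q_1=1-\rho$, and (2) gives $B=\Omega_\rho(n^2\log\ell)$.

Suppose an algorithm uses at most $Q$ expected queries on every input. Make it reject whenever it would exceed $B$ queries. By Markov's inequality, it accepts each larger set with probability at least $2/3-Q/B$. It accepts each smaller set with probability at most $1/3$. Lemma 4.1 gives $1/3-Q/B\le1/4$, so $Q\ge B/12$. □
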